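# Minimax Calibration for Peer Reviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reviewers score papers on private and often nonlinear scales, and each of them reads only a few papers. We determine how accurately papers can be ranked from such scores, and how the answer depends on prior knowledge about the scales. Suppose that each paper has $r\ge2$ random reviewers, each reviewer reads $k$ papers on average, and the perception noise has standard deviation $\sigma$. For scoring functions of Hölder smoothness $\beta\ge1$ with slopes bounded above and below, the minimax fraction of misordered pairs is of order
$$\frac{\sigma}{\sqrt r}+\sqrt{\frac{\sigma}{rk^{\beta}}}+\frac1{rk^{\beta}} .$$
Our bounds match up to constants for $\beta<2$, and up to a power of $\log r$ for $\beta\ge2$. They do not depend on the size of the conference. Convex programs attain the rate without any ground truth. When $r$ is bounded and the conference is large, plain least square calibration already attains it.

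## 1 Introduction

A conference must compare scores given by different people. One reviewer is generous, another uses only the middle of the scale, and a third separates strong papers sharply while giving all weak papers similar marks. Correcting for this *miscalibration* is a long-standing problem [14]. The difficulty is that a reviewer's scale must be learned from a handful of papers whose qualities are themselves unknown.

Earlier work mostly follows two directions. The first gives each reviewer an additive bias or a linear scoring function [9, 13]. The second allows arbitrary monotone scales and uses the order in which each reviewer places her papers [6, 18]. Wang and Shah [17] showed that scores can be strictly more useful than orders even under arbitrary miscalibration. Raban [12] aligns nonparametric scales through the raters' score distributions and proves consistency as the number of raters grows. These results do not say what structural knowledge about the scales is worth at a given reviewer load.

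Closest to us, Tan, Wu, Bei and Xu [16] introduced *least square calibration* (LSC), which fits qualities and scoring functions jointly over a chosen hypothesis class. They proved perfect recovery for noiseless linear functions under a connectivity condition. For noisy scores and nonlinear classes they gave convex programs and experiments, but no error bound. They observed that better prior knowledge improves calibration, and asked how the class should be chosen and when it overfits.

**Summary of Contributions.** We answer these questions in the score model of [16].

First, we bound the error of LSC (Theorem 3.1). With two or more reviews per paper, it misorders a fraction $O(\sigma+k^{-\beta}+1/N)$ of the pairs among $N$ papers. For convex or concave scoring functions, $k^{-\beta}$ is replaced by $(\log k/k)^2$. The noise may be adversarial.

Our main result is the minimax rate in $\sigma$, $k$ and $r$ jointly (Theorem 3.4). A method that uses only orders behaves at best like the case $\beta=1$. In this sense, a reviewer with a $\beta$-smooth scale who *scores* $k$ papers is as useful as one who *ranks* $k^\beta$ papers. The lower bound also holds for every fixed assignment with the same loads.

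Finally, a penalized residual selects the smoothness from a finite list, at the cost of a constant factor (Corollary 3.6).

## 2 Problem Formulation

**The Peer Review Problem.** There are $N$ papers and $M$ reviewers. Fix $L\ge2$. The qualities $x_1,\dots,x_N$ are independent draws from an unknown density on $[0,1]$ with values in $[1/L,L]$. Independently, each paper $i$ receives a uniformly random list $J_i$ of $r$ distinct reviewers. We call the positions in this list *slots*. The mean reviewer load is $k=rN/M$. We assume
$$r\ge2,\qquad k\ge2,\qquad M\ge2r^2 .$$
The last condition ensures that two papers share no reviewer with probability at least $1/2$.

**Scoring Functions and Score Generation.** Reviewer $j$ has an unknown increasing function $f_j$ and reports
$$y_{ij}=f_j(x_i+\epsilon_{ij}),\qquad j\in J_i. \tag{1}$$
Unless stated otherwise, the $\epsilon_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables with $0\le\sigma\le1$.

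**Design Goal.** An algorithm sees the assignment and the scores, and outputs a ranking. Its loss $K$ is the fraction of pairs placed in the wrong order. The number of such pairs is at most the total rank displacement and at least half of it [4]. So, up to constants, $K$ is also the fraction of all papers that are wrongly accepted, averaged over the acceptance threshold.

**Classes of Scoring Functions.** It is convenient to place the constraints on the inverse functions.

**Definition 2.1.** Let $\beta\ge1$ and $n=\lceil\beta\rceil-1$. The class $\mathcal G_\beta(L)$ consists of the functions $h:\mathbb R\to\mathbb R$ such that:

- $|h(0)|\le L$, and all difference quotients of $h$ lie in $[1/L,L]$;
- the derivatives of orders $1,\dots,n$ are bounded by $L$ in absolute value;
- $|h^{(n)}(y)-h^{(n)}(y')|\le L|y-y'|^{\beta-n}$ for all $y,y'$.

Put $\mathcal H_\beta=\{f:f^{-1}\in\mathcal G_\beta(L)\}$. Let $\mathcal H_{\rm cc}$ be the set of convex or concave members of $\mathcal H_1$, and $\mathcal H_{\rm lin}$ the set of affine members.

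By the chain rule, inverses and compositions of members of $\mathcal G_\beta(L)$ lie in $\mathcal G_\beta(L')$ for some $L'=L'(\beta,L)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\beta$, $L$ and any fixed exponent $p$.

## 3 Optimal Calibration

Writing $h_j=f_j^{-1}$, the program of [16] for a class $\mathcal H$ is
$$\textbf{LSC:}\qquad \min_{z\in\mathbb R^N,\ h_j^{-1}\in\mathcal H}\ \sum_{i}\sum_{j\in J_i}\big(h_j(y_{ij})-z_i\big)^2 . \tag{2}$$
Papers are ranked by $z_i$. The program is convex for $\mathcal H_\beta$ and $\mathcal H_{\rm lin}$. It is also convex for $\mathcal H_{\rm cc}$ once each reviewer's type, convex or concave, is specified.

### 3.1 The Error of Least Square Calibration

Define
$$\delta=k^{-\beta}\ \text{ for }\mathcal H_\beta,\qquad \delta=(\log k/k)^2\ \text{ for }\mathcal H_{\rm cc},\qquad \delta=e^{-ck}\ \text{ for }\mathcal H_{\rm lin}.$$

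**Theorem 3.1.** *Let $\mathcal H$ be one of these classes, and let every $f_j$ belong to $\mathcal H$. The errors $\epsilon_{ij}$ may depend arbitrarily on the qualities and the assignment, provided that $\mathbb E\frac1{rN}\sum\epsilon_{ij}^2\le\sigma^2$. Then any optimal solution of LSC satisfies*
$$\mathbb EK\lesssim\sigma+\delta+1/N .$$
*The same holds if each reviewer is further restricted to a subclass containing her true function.*

The fitted functions $\hat h_j$ need not be close to the true inverses, since a common change of scale is invisible. What matters is whether the compositions $g_j=\hat h_j\circ f_j$ agree with each other. For any family $(g_j)$, write
$$\bar g=\frac1M\sum_jg_j,\qquad u_j=g_j-\bar g,\qquad \|u\|_p^p=\frac1M\sum_j\int_0^1\big(|u_j|^p+k^{-p}|u_j'|^p\big).$$

**Lemma 3.2 (Sampling inequality).** *Consider one of the following cases, with the corresponding $\delta$:*

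1. *$\mathcal G=\mathcal G_\beta(L')$, with any $p\ge1$ and any load $k>0$;*
2. *$\mathcal G$ is the set of members of $\mathcal G_1(L')$ whose derivative has total variation at most $L'$, and $p=1$;*
3. *$\mathcal G$ is the set of affine members of $\mathcal G_1(L')$, and $p=2$.*

*There is a random variable $W\ge0$ with $\mathbb EW\lesssim\delta^p$ such that, simultaneously for all $g_1,\dots,g_M\in\mathcal G$ and $z\in\mathbb R^N$,*
$$\|u\|_p^p\lesssim\frac1{rN}\sum_i\sum_{j\in J_i}|g_j(x_i)-z_i|^p+W .$$

*Proof Sketch.* Cut $[0,1]$ into cells of length about $C/k$. The papers in one cell connect the reviewers into a sparse graph, which usually contains an expander on $98\%$ of them. These reviewers must nearly agree on that cell. Any given reviewer is left out of only scattered cells, and smoothness fills these gaps. Appendix A.1 proves the lemma, and Appendix A.2 deduces Theorem 3.1. ∎

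**Remark 3.3.** Since the errors are arbitrary, rounding the scores to a grid of width $a$, or misspecifying the inverse functions by $a$ in sup norm, adds only $O(a)$ to the bound.

The two-sided slope bound matters. The convex programs of [16] bound slopes only from above. In that form, convexity of the scoring functions excludes no ranking $\pi$ that is compatible with the reviewers' orders: $z_i=-A^{N-\pi(i)}$ fits exactly when $A$ is large.

### 3.2 The Minimax Rate

Let $R(\mathcal H)$ be the infimum over algorithms of the supremum of $\mathbb EK$ over all admissible densities and all $f_1,\dots,f_M\in\mathcal H$. Put
$$\Psi(d)=\frac\sigma{\sqrt r}+\sqrt{\frac{\sigma d}{r}}+\frac dr .$$

**Theorem 3.4.** *For every $\beta\ge1$,*
$$\Psi\!\left(\frac{k^{-\beta}}{(1+\log r)^{\lfloor\beta\rfloor-1}}\right)\ \lesssim\ R(\mathcal H_\beta)\ \lesssim\ \Psi(k^{-\beta}).$$
*The lower bound also holds for every fixed assignment with at most $r$ reviews per paper and at most $k$ papers per reviewer. With $\beta=2$, it holds for $\mathcal H_{\rm cc}$ as well.*

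In particular, for bounded $r$ the rate is exactly $\sigma+k^{-\beta}$, and LSC attains it once $N\ge k^\beta$.

The three terms have a heuristic explanation. Let $\delta=k^{-\beta}$. Suppose a reviewer has read another paper at quality distance $t\le1/k$ from the given one. Her scores then locate the given paper to within $\sigma+tk\delta$. The smallest $t$ among $r$ reviewers is about $1/(kr)$, which gives $\delta/r$. When $\delta/r\le\sigma\le\delta$, about $r\sigma/\delta$ reviewers reach accuracy $\sigma$, and averaging them gives the middle term. When $\sigma\ge\delta$, all $r$ reviewers are useful.

The upper bound must achieve this although the other papers' qualities are unknown. Set $p=16\beta+20$ and $s=\min\{r,\lfloor\delta/\sigma\rfloor\}$, with $s=r$ if $\sigma=0$. If $s$ is below a large constant $s_0$, reset $s=1$. Put
$$w=\frac1{ks},\qquad \nu=\frac\delta s,\qquad \kappa=\frac1{128L^8}.$$
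Define $\phi$ by $\phi(0)=0$ and
$$\phi'(t)=\max\Big\{\kappa,\ 1-\operatorname{sign}(t)\,\frac\nu w\sqrt{|t|/w}\Big\}.$$

**Algorithm 1 (Anchored Calibration).** Split the papers into four folds of nearly equal size. To compare two papers, take the first two folds $A,B$ that contain neither, and perform Steps 1–3.

1. Solve (2) over $\mathcal H_\beta$ on fold $A$, with $p$-th powers of absolute residuals in place of squares. Call $\tilde y_{ij}=\hat h_j(y_{ij})$ the *calibrated score*.

2. Skip this step if $s=1$. Call the papers of $B$ *anchors*. A *link* of a paper $i$ is a pair $(j,i')$, where $j\in J_i$ also reviews the anchor $i'\ne i$. For a link, put $d=\tilde y_{ij}-\tilde y_{i'j}$ and $\omega=(1+|d|/w)^{-1}$. Let $\hat z\in\mathbb R^B$ minimize
$$\mathcal E(z)=\sum_{\text{links}}\Big(\omega^{p+2}|z_i-z_{i'}-d|^p+\omega^2V(z)^p\Big)+s^{-p}\sum_{i\in B}|z_i-\tilde y_i|^p .$$
The first sum runs over the links from the first $s$ slots of each anchor. The *violation* of a link is $V(z)=\big(L^{-4}|d|-\operatorname{sign}(d)(z_i-z_{i'})\big)_+$, and $\tilde y_i$ is the calibrated score in the first slot of $i$.

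3. For each of the two papers, form $G=\lfloor r/s\rfloor$ disjoint groups of $s$ slots. The value of a group is
$$T=\max_{\text{links }(j,i')\text{ of the group}}\big(\hat z_{i'}+\phi(d)\big).$$
If $s=1$ or the group has no link, $T$ is its first calibrated score. The paper with the larger average of $T$ wins.

4. Rank all papers by their numbers of wins.

Only a bounded number of convex programs are solved in total.

*Proof Sketch of Theorem 3.4.* Step 1 aligns the reviewers' slopes to within $O(k\delta)$, so a link of length $w$ measures a quality difference to within $O(\nu)$. Expansion of the link graph at all scales shows that Step 2 places nearby anchors consistently to this accuracy. Each group therefore has standard deviation $O(\nu)$. Because $\phi'\ge\kappa$, its mean increases with quality at a rate bounded below, so averaging the groups reduces the ranking error to $O(\nu/\sqrt G)$.

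For the lower bound, we draw the scoring functions from a multiscale prior. A small shift of one quality can then be hidden, reviewer by reviewer, either in the noise or in a local change of the scoring function. The full proofs are in Appendices A.3 and A.4. ∎

**Remark 3.5.** An oracle that knows all the $f_j$ has error of order $\sigma/\sqrt r$. By Theorem 3.4, miscalibration costs only a constant factor once $k\gtrsim\sigma^{-1/\beta}$. Up to the factor in $\log r$, this load is necessary. In the noiseless case the error falls like $k^{-\beta}$ in the load, but only about like $1/r$ in the number of reviews.

### 3.3 Choosing the Hypothesis Class

Fix a finite set $\mathcal B\subset[1,\infty)$. For $b\in\mathcal B$, let $S_b$ be the root mean square residual of LSC over $\mathcal H_b$. Use the solution that minimizes $S_b+k^{-b}$. This rule needs neither $\sigma$ nor the true smoothness.

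**Corollary 3.6.** *If every $f_j$ lies in $\mathcal H_\beta$ for some $\beta\in\mathcal B$, the selected solution has $\mathbb EK\lesssim\sigma+k^{-\beta}+1/N$. The constant also depends on $\mathcal B$.*

## 4 Connection to Other Problems

### 4.1 Interpolation from Random Points

If the qualities were known and there were no noise, each scoring function could be interpolated from $k$ random points with error $k^{-\beta}$. Sampling inequalities for a single function are classical [11], and Krieg and Sonnleitner [7] showed when random points lose no logarithmic factor.

Lemma 3.2 is an analogue for $M$ functions, none of which is observed, and which are compared only along a sparse random graph. Its proof borrows local polynomial approximation from that literature. It also uses the standard extraction of an expander [8] and a Poincaré inequality for vertex expansion in the style of [1]. For linear functions and no noise, the question is one of affine rigidity [5].

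### 4.2 Ranking from Partial Rankings

Minimax rates are known for parametric comparison models [6, 15] and for noisy sorting [10]. Zhang and Chen [18] treat multiway comparisons by heterogeneous raters. Under random sampling, their sufficient condition for consistency requires the number of comparisons per item to grow faster than $\log N$.

In model (1), an algorithm that uses only each reviewer's order has the same risk for all increasing $f_j$. Theorem 3.4 with $\beta=1$ therefore bounds its risk below by $c\Psi(1/k)$. In the noiseless case, Algorithm 1 improves on every such algorithm by a factor of order at least $k^{\beta-1}$.

## 5 Conclusion

Smoothness $\beta$ turns a reviewer load of $k$ into an effective load of $k^\beta$, however large the conference is. Two logarithmic gaps remain: a power of $\log r$ for $\beta\ge2$ at low noise, and a factor $\log^2k$ for convex or concave functions at bounded $r$. We have not determined the dependence on $r$ for the latter class. Our constants are not optimized, and we report no experiments. The lower bound does not cover assignments chosen after some scores have been seen, so two-phase review may do better.

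## References

[1] S. Bobkov, C. Houdré, P. Tetali. $\lambda_\infty$, vertex isoperimetry and concentration. *Combinatorica*, 2000.

[2] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[3] D. Coppersmith, L. Fleischer, A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *SODA*, 2006.

[4] P. Diaconis, R. Graham. Spearman's footrule as a measure of disarray. *J. Royal Statistical Society B*, 1977.

[5] S. Gortler, C. Gotsman, L. Liu, D. Thurston. On affine rigidity. arXiv:1011.5553.

[6] B. Hajek, S. Oh, J. Xu. Minimax-optimal inference from partial rankings. *NeurIPS*, 2014.

[7] D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numerical Analysis*, 2024.

[8] M. Krivelevich. Expanders: how to find them, and what to find in them. *Surveys in Combinatorics*, 2019.

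[9] R. MacKay, R. Kenna, R. Low, S. Parker. Calibration with confidence: a principled method for panel assessment. *Royal Society Open Science*, 2017.

[10] C. Mao, J. Weed, P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. arXiv:1710.10388.

[11] F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation*, 2005.

[12] D. Raban. How should we aggregate ratings? Accounting for personal rating scales via Wasserstein barycenters. arXiv:2410.00865.

[13] M. Roos, J. Rothe, B. Scheuermann. How to calibrate the scores of biased reviewers by quadratic programming. *AAAI*, 2011.

[14] N. Shah. Challenges, experiments, and computational solutions in peer review. *Communications of the ACM*, 2022.

[15] N. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, M. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. arXiv:1505.01462.

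[16] S. Tan, J. Wu, X. Bei, H. Xu. Least square calibration for peer reviews. *NeurIPS*, 2021.

[17] J. Wang, N. Shah. Your 2 is my 1, your 3 is my 9: handling arbitrary miscalibrations in ratings. *AAMAS*, 2019.

[18] H. Zhang, Y. Chen. Model-free rank aggregation in the presence of rater heterogeneity: a maximum score approach. arXiv:2510.06789.

## A Missing Proofs

### A.1 Proof of Lemma 3.2

**Lemma A.1.** *Let $a\ge0$. Suppose that in a multigraph on $n$ vertices, every set $S$ with $a<|S|\le n/2$ has at least $|S|/2$ neighbours outside $S$. For any real numbers $v_i$ there is a $\mu$ such that, after omitting at most $2a$ vertices from the left side,*
$$\sum_i|v_i-\mu|^p\lesssim\sum_{\text{edges }ii'}|v_i-v_{i'}|^p .$$

*Proof.* Take $\mu$ to be a median, and assume $\mu=0$. Let $t_0$ be the least $t\ge0$ with $|\{v>t\}|\le a$, and put $F=\min(v_+,t_0)$. Let $F^*_i$ be the maximum of $F$ over $i$ and its neighbours.

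For every $t\ge0$ we have $|\{F^*>t\}|\ge\frac32|\{F>t\}|$. Integrating gives $\|F^*\|_{\ell^p}^p\ge\frac32\|F\|_{\ell^p}^p$. By the triangle inequality, $\|F\|_{\ell^p}^p\lesssim\|F^*-F\|_{\ell^p}^p$, which is at most the edge sum. Repeat the argument for $-v$. ∎

We now prove Lemma 3.2. Since $\|u\|_p\lesssim1$, we may assume that $k$ is large. We use only the first $N'$ papers of an infinite i.i.d. sequence, where $N'\sim\operatorname{Poisson}(N/2)$. The event $N'>N$ has probability at most $e^{-cN}\le e^{-ck}$, and we add its indicator to $W$. Disjoint quality intervals now carry independent data.

**Step 1: an expander in each cell.** Let $\alpha=1/100$ and let $D$ be a large constant. Partition $[0,1]$ into dyadic cells of length $\ell\in[D/k,2D/k)$. Put $q=\lceil\alpha r/2\rceil\le r/2$. For each cell $I$, form a multigraph on the reviewers: every paper with quality in $I$ joins the reviewers in its slots $(1,2),\dots,(2q-1,2q)$.

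Since $N\ell\ge D$, with probability at least $0.995$ the number $n_I$ of these papers lies in $[N\ell/(4L),LN\ell]$. Condition on such a value. Fix disjoint sets $S,S'$ of at least $\alpha M$ reviewers each. Before any edge is drawn, its paper has used fewer than $\alpha r\le\alpha M/2$ reviewers. Each edge therefore joins $S$ to $S'$ with conditional probability at least $\alpha^2/4$. As $qn_I\gtrsim DM$, all such pairs $S,S'$ are joined, except with probability $3^Me^{-cDM}\le0.005$.

Suppose both events hold. The graph has $O(M)$ edges, so deleting at most $\alpha M$ vertices leaves maximum degree $O(1)$. In what remains, every set $S$ with $\alpha M\le|S|\le0.55M$ has more than $0.43M>|S|/2$ outside neighbours.

Take a largest set $Z$, possibly empty, with $|Z|\le0.55M$ and at most $|Z|/2$ outside neighbours. Then $|Z|<\alpha M$. After deleting $Z$, every set $S$ of size at most $M/2$ has at least $|S|/2$ outside neighbours, since otherwise $Z\cup S$ contradicts maximality.

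Thus some set of at least $0.98M$ reviewers induces a graph of bounded degree that satisfies Lemma A.1 with $a=0$. Choose the *core* $\Gamma_I$ uniformly among such sets, and put $\Gamma_I=\emptyset$ if there is none. The cores are independent, and by symmetry $\Pr(j\notin\Gamma_I)\le0.03$.

**Step 2: agreement on the cores.** The oscillation $o_j$ of $u_j$ on $I$ satisfies $o_j^p\le\ell^{p-1}\int_I|u_j'|^p$. Let $v_j$ be the value of $u_j$ at the centre of $I$. For an edge $jj'$ created by paper $i$,
$$|v_j-v_{j'}|\le|g_j(x_i)-z_i|+|g_{j'}(x_i)-z_i|+o_j+o_{j'} .$$
Apply Lemma A.1, use the degree bound, and sum over the cells. Since $\ell/M\asymp1/(rN)$,
$$\frac1{M^2}\sum_I\sum_{j,j'\in\Gamma_I}\int_I|u_j-u_{j'}|^p\lesssim \mathrm{Res}+U_1. \tag{3}$$
Here $\mathrm{Res}$ is the residual term in the lemma, and $U_0,U_1$ are the parts of $\|u\|_p^p$ that contain $u_j$ and $u_j'$ respectively.

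**Step 3: filling the gaps.** Fix $j,j'$ and put $F=u_j-u_{j'}$. Call a cell *good* if its core contains both reviewers, and *bad* otherwise. Call a dyadic interval $Q$ of length at least $\ell$ *heavy* if more than a quarter of its cells are bad. Cells are bad independently, each with probability at most $0.06$. Hence $\Pr(Q\text{ is heavy})\le e^{-c|Q|/\ell}$.

We use a Calderón–Zygmund decomposition. Suppose that $[0,1]$ is not heavy. The maximal heavy intervals are disjoint and cover the bad cells. Each is at least half good, because its parent is not heavy.

On any interval $Q$, a Taylor polynomial $P$ of bounded degree satisfies
$$|F-P|+|Q|\,|F'-P'|\lesssim\Delta(Q). \tag{4}$$
In the three cases, $\Delta(Q)$ is $|Q|^\beta$, or $|Q|$ times the variation of $F'$ inside $Q$, or $0$.

The Remez inequality [2] bounds $\sup_Q|P|$ by a constant times the supremum of $|P|$ on any subset of measure $|Q|/4$. For a maximal heavy interval, it follows that
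$$\int_Q|F|^p\lesssim\int_{Q\cap\text{good}}|F|^p+|Q|\Delta(Q)^p .$$
Summing gives $\int_0^1|F|^p\lesssim\int_{\text{good}}|F|^p+W_{jj'}$, where in the three cases
$$W_{jj'}=\sum_{Q\text{ heavy}}|Q|^{1+\beta p},\qquad W_{jj'}=\max_{Q\text{ heavy}}|Q|^2,\qquad W_{jj'}=\mathbf 1\{[0,1]\text{ is heavy}\}.$$
This bound also holds when $[0,1]$ is heavy, since then $W_{jj'}\ge1$.

In case 1, $\mathbb EW_{jj'}\le\sum_{m\ge0}(2^m\ell)^{\beta p}e^{-c2^m}\lesssim\delta^p$. In case 2, a heavy interval longer than $C\ell\log k$ exists with probability at most $k^{-2}$, so $\mathbb EW_{jj'}\lesssim\delta$. Case 3 is immediate. Let $\bar W$ be the average of the $W_{jj'}$. Jensen's inequality and (3) give
$$U_0\lesssim \mathrm{Res}+U_1+\bar W. \tag{5}$$

**Step 4: absorbing the derivative.** Apply (4) to $u_j$ on intervals of length about $t\le1$. For polynomials of bounded degree, $\int_Q|P'|^p\lesssim|Q|^{-p}\int_Q|P|^p$. Therefore
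$$\int_0^1|u_j'|^p\lesssim t^{-p}\Big(\int_0^1|u_j|^p+\Delta_t^p\Big), \tag{6}$$
where $\Delta_t$ is $t^\beta$, $t^2$ or $0$. With $t=C_1/k$, this gives $U_1\lesssim C_1^{-p}(U_0+\Delta_t^p)$. For a large constant $C_1$, substitution in (5) yields $U_0+U_1\lesssim\mathrm{Res}+\bar W+\delta^p$. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.6

Let $\bar\epsilon$ be the root mean square of the errors, and let $(\hat z,\hat h)$ be optimal. The truth is feasible, so the optimal root mean square residual is at most $\bar\epsilon$.

The functions $g_j=\hat h_j\circ f_j$ have slopes in $[L^{-2},L^2]$ and fall under Lemma 3.2. For $\mathcal H_{\rm cc}$, this is because $g_j'$ is a product of two bounded monotone functions. Since $|g_j(x_i)-\hat h_j(y_{ij})|\le L^2|\epsilon_{ij}|$, we get $\|u\|_p\lesssim\bar\epsilon+W^{1/p}$. Here $p=1$ for $\mathcal H_{\rm cc}$, and $p=2$ otherwise.

Put $\eta_i=|\hat z_i-\bar g(x_i)|$. As $\hat z_i$ is the mean of the $\hat h_j(y_{ij})$,
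$$\frac1N\sum_i\eta_i\lesssim\bar\epsilon+\frac1{Mk}\sum_{j,I}n_{jI}\sup_I|u_j| .$$
Here $I$ runs over a partition of $[0,1]$ into intervals of equal length $t$, and $n_{jI}$ counts the papers of reviewer $j$ with quality in $I$. We use $\sup_I|u_j|\le t^{-1}\int_I|u_j|+\int_I|u_j'|$.

For $p=2$, take $t\asymp1/k$. By Cauchy–Schwarz, the last term is $O(Y\|u\|_2)$, where $Y^2=\frac1{Mk}\sum n_{jI}^2$. The counts are binomial with bounded means, so $\mathbb EY^4\lesssim1$.

For $p=1$, take $t\asymp(\log k)/k$. Then $\mathbb E(n_{jI}-C\log k)_+\le k^{-2}$. By (6), the last term has expectation $O(\mathbb E\|u\|_1+t^2+k^{-2})$.

In both cases, $\mathbb E\frac1N\sum\eta_i\lesssim\sigma+\delta$.

A misordered or tied pair has $|x_i-x_{i'}|\le2L^2\max(\eta_i,\eta_{i'})$. Let $B_i(t)$ count the other papers within distance $t$ of $x_i$. The bound $\mathbb E\exp B_i(n/N)\le e^{4Ln}$ shows that $Y_i=\sup_{n\in\mathbb N}(B_i(n/N)-5Ln)_+$ has bounded expectation. For all $t$, we have $B_i(t)\le5L(Nt+1)+Y_i$. The number of misordered pairs is at most $\sum_iB_i(2L^2\eta_i)$, which proves Theorem 3.1.

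For the corollary, let $\hat\beta$ be the selected exponent and put $\beta'=\min(\beta,\hat\beta)$. The selection rule gives $S_{\hat\beta}+k^{-\hat\beta}\le\bar\epsilon+k^{-\beta}$. So both $S_{\hat\beta}$ and $k^{-\beta'}$ are at most $\bar\epsilon+k^{-\beta}$. Moreover, $g_j\in\mathcal G_{\beta'}(L')$.

Let $W_b$ be the variable of Lemma 3.2 for exponent $b$ and $p=2$, and put $Z=1+\sum_{b\in\mathcal B}k^bW_b^{1/2}$. Then $\mathbb EZ^2\lesssim1$ and $\|u\|_2\lesssim(\bar\epsilon+k^{-\beta})Z$. For Gaussian noise, Hölder's inequality with exponents $4,4,2$ gives $\mathbb E[Y\|u\|_2]\lesssim\sigma+k^{-\beta}$. The rest of the proof is unchanged. ∎

### A.3 Proof of the Upper Bound in Theorem 3.4

Each fold has $\asymp N$ papers. Let $g_j=\hat h_j\circ f_j$ come from Step 1 of the algorithm. As in Appendix A.2, Lemma 3.2 gives
$$\mathbb E\|u\|_p^p\lesssim\sigma^p+\delta^p. \tag{7}$$
Until the last part of the proof, assume $s\ge s_0$. Then $\sigma\le\nu\le w$ and $w^\beta\le\nu$.

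**Links.** A link $(j,i')$ of paper $i$ has *length* $t=|x_i-x_{i'}|$, *noise* $\epsilon^+=|\epsilon_{ij}|+|\epsilon_{i'j}|$, and *error* $\zeta=d-\bar g(x_i)+\bar g(x_{i'})$. We have
$$L^{-2}(t-\epsilon^+)\le|d|\le L^2(t+\epsilon^+),\qquad |\zeta|\le|u_j(x_i)-u_j(x_{i'})|+L^2\epsilon^+. \tag{8}$$
If $t>\epsilon^+$, then $d$ has the sign of $x_i-x_{i'}$.

Consider $s$ given slots of a paper outside $A$ whose quality has bounded density. A slot links to a given other anchor with probability $r/M$. Given that it does, its reviewer is uniform and independent of the qualities, the noise and fold $A$. Since $Nrs/M=1/w$, the expected number of links of length at most $\lambda w$ is $O(\lambda)$.

By Jensen's inequality, $\int_0^{1-t}|u_j(x+t)-u_j(x)|^pdx\le t^p\int_0^1|u_j'|^p$. By (7), the last integral has mean $O((\nu/w)^p)$ over $j$ and fold $A$. Hence, for $\lambda\ge1$,
$$\mathbb E\sum_{\text{links with }t\le\lambda w}(1+\epsilon^+/w)^{p+2}\big(\lambda^{-p}|\zeta|^p+(\epsilon^+)^p\big)\lesssim\lambda\nu^p. \tag{9}$$

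Evaluate $\mathcal E$ at $z_i^*=\bar g(x_i)$. The slope bounds give $V(z^*)\lesssim\epsilon^+$, and (8) gives $\omega\lesssim(1+\epsilon^+/w)/(1+t/w)$. By (9), the links at dyadic scale $\lambda$ contribute $O(N\nu^p/\lambda)$ in expectation. By (7), the last sum in $\mathcal E$ contributes $O(N\nu^p)$. Thus $\mathbb E\mathcal E(\hat z)\le\mathbb E\mathcal E(z^*)\lesssim N\nu^p$.

Put $v_i=\hat z_i-\bar g(x_i)$. The triangle inequality yields
$$\mathbb E\sum_{\text{links}}\big(\omega^{p+2}|v_i-v_{i'}|^p+\omega^2V(\hat z)^p\big)\lesssim N\nu^p,\qquad \mathbb E\sum_{i\in B}|v_i|^p\lesssim N(s\nu)^p. \tag{10}$$

Call a review *quiet* if $|\epsilon_{ij}|\le\sigma$, which has probability at least $2/3$. A link in $\mathcal E$ is quiet if both of its reviews are.

**Lemma A.2.** *Condition on the qualities. Let $S,S'$ be disjoint sets of anchors with $|S'|\ge24$. The probability that there is no quiet link from $S$ to $S'$ is at most*
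$$e^{-cr|S'|}+\exp\big(-cs|S|\min\{1,r|S'|/M\}\big).$$

*Proof.* Expose the slots of $S'$ one at a time, and mark each reviewer who gives a quiet review. While fewer than $M/2$ are marked, the next slot marks a new reviewer with probability at least $\frac23(M/2-r)/M\ge\frac16$. Except with probability $e^{-cr|S'|}$, at least $m=\min\{M/2,r|S'|/12\}\ge2r$ reviewers are marked.

Now expose the first $s$ slots of each paper in $S$. Each is quiet and has a marked reviewer with conditional probability at least $\frac23(m-r)/M\ge m/(3M)$. ∎

**Consistency of the anchors.** Put $c_0=\kappa^2/(16L^3)$.

**Lemma A.3.** *For $1\le\lambda\le2/w$ there is a set $X_\lambda$ of anchors, determined by folds $A$ and $B$, with $\mathbb E|X_\lambda|\lesssim N\lambda^{1-p/4}$. Any anchors $i,i'\notin X_\lambda$ with $|x_i-x_{i'}|\le2\lambda w$ satisfy:*

*(a) $|v_i-v_{i'}|\le c_0\lambda^{3/2}\nu$;*

*(b) if $x_i-x_{i'}\ge\lambda w/4$, then $\hat z_i-\hat z_{i'}\ge\lambda w/(16L^6)$.*

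*Proof.* For bounded $\lambda$ we may discard all anchors, so assume that $\lambda$ is large.

*Part (a).* We construct a set $X'_\lambda$ outside which (a) holds, with $\mathbb E|X'_\lambda|\lesssim N\lambda^{2-p/2}$. If $\lambda\ge s$, discard the anchors with $|v_i|>c_0\lambda^{3/2}\nu/2$ and use the second bound in (10).

Otherwise $\lambda w<1/2$. Cover $[0,1]$ by intervals of length $\asymp\lambda w$, with bounded overlap, so that any two points within distance $2\lambda w$ lie in a common interval. The number $n$ of anchors in one interval has mean $\asymp\lambda M/(rs)\gtrsim\lambda$. It is within a factor $2$ of its mean, except with probability $O(e^{-c\lambda})$. Condition on qualities for which this holds.

For sets $S,S'$ in this interval with $|S'|\ge n/4$, the bound in Lemma A.2 is at most $e^{-crn}+e^{-4c_1\lambda|S|}$, for some constant $c_1>0$. We claim that the graph of quiet links in the interval satisfies Lemma A.1 with $a=ne^{-c_1\lambda}$, except with probability $O(e^{-c\lambda})$.

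If a set $S$ of size $m$ violates the hypothesis, its outside neighbours lie in a set $U$ of size $\lfloor m/2\rfloor$. Then $S$ has no quiet link to the remaining anchors, of which there are at least $n/4$. There are at most $3^n$ pairs $(S,U)$ in total. For given $m>a$, there are at most $\binom nm^2\le e^{2m(1+c_1\lambda)}$. The failure probability is therefore at most
$$3^ne^{-crn}+\sum_{m\ge1}e^{m(2-2c_1\lambda)}\lesssim e^{-c\lambda},$$
because $r\ge s_0$ and $\lambda$ are large. This proves the claim.

If the count or the expansion fails, discard all anchors in the interval. Otherwise, discard the vertices omitted in Lemma A.1 and those with $|v_i-\mu|>c_0\lambda^{3/2}\nu/2$. Quiet links inside an interval have $\omega\gtrsim1/\lambda$. Use Cauchy–Schwarz for the failed intervals, and (10) with Markov's inequality for the others. This gives
$$\mathbb E|X'_\lambda|\lesssim Ne^{-c\lambda}+N\lambda^{p+2}\lambda^{-3p/2}\lesssim N\lambda^{2-p/2}.$$

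*Part (b).* Put $\lambda_1=\sqrt\lambda$. Partition $[0,1]$ into equal cells of length between $\lambda_1w$ and $2\lambda_1w$. A cell is *typical* if its number of anchors is within a factor $2$ of its mean. Two distinct typical cells are *joined* if any two subsets, containing at least half of their respective anchors, have a quiet link between them.

For typical cells of sizes $n\asymp n'$, Lemma A.2 bounds the probability of not being joined by
$$2^{n+n'}\big(e^{-crn}+e^{-cn\min(s,\lambda_1)}\big)\lesssim e^{-c\lambda_1}.$$

An anchor is *faulty* if it lies in $X'_{\lambda_1}$, or is an endpoint of a quiet link of length at most $3\lambda w$ with $V(\hat z)>\lambda^{3/4}w$. By part (a) and (10), the expected number of faulty anchors is $O(N\lambda^{1-p/4}+N\lambda^{2-3p/4})$.

Let $X_\lambda$ contain $X'_\lambda$ and the faulty anchors. Add all anchors of each cell that is atypical, or is more than half faulty, or fails to be joined to some other typical cell within distance $2\lambda w$. Each cell has $O(\lambda_1)$ such neighbours. Hence $\mathbb E|X_\lambda|\lesssim N\lambda^{1-p/4}$.

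Let $i,i'$ be as in (b). Their cells are distinct and contain nonfaulty anchors $i_1,i_1'$ joined by a quiet link. For large $\lambda$, this link has length at most $3\lambda w$, and $x_{i_1}-x_{i_1'}-\epsilon^+\ge\lambda w/8$. By (8) and the bound on its violation,
$$\hat z_{i_1}-\hat z_{i_1'}\ge\frac{\lambda w}{8L^6}-\lambda^{3/4}w .$$
Part (a) at scale $\lambda_1$ gives $|\hat z_i-\hat z_{i_1}|+|\hat z_{i'}-\hat z_{i_1'}|\lesssim\lambda^{3/4}w$. This proves (b) for large $\lambda$. ∎

**The variance of one group.** Put $b(d)=\nu(|d|/w)^{3/2}$. Integrating $\phi'$ gives $d-b(d)\le\phi(d)\le d$. Moreover,
$$\phi(d)\le d-\kappa^2b(d),\qquad\text{or}\qquad d>0\ \text{ and }\ \phi(d)\le2\kappa d. \tag{11}$$
For $d\le0$, the first alternative holds because $\phi(d)=d-\frac23b(d)$. For $d>0$, let $d_*$ be the point where $\phi'$ reaches $\kappa$. If $\kappa d\le d_*$, then $d-\phi(d)\ge\frac23b(\kappa d)\ge\kappa^2b(d)$. Otherwise $\phi(d)\le d_*+\kappa d\le2\kappa d$.

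**Lemma A.4.** *Let $x$ be uniform on $[0,1]$. Let $T,T'$ be the values of two independently drawn groups, with independent noise, for a new paper of quality $x$. Then $\mathbb E(T-T')^2\lesssim\nu^2$.*

*Proof.* Let $\lambda$ range over $1,2,4,\dots,\lambda_*$, where $1\le\lambda_*w<2$. Let $E_\lambda$ be the event that both groups have a link of length at most $\lambda w$, and that every such link satisfies
$$\text{its anchor is outside }X_\lambda,\qquad|\zeta|\le c_0\lambda^{3/2}\nu,\qquad\epsilon^+\le\lambda w/4 .$$
Given $x$ and a group, each anchor independently provides a link this short with probability $\gtrsim\lambda wrs/M=\lambda/N$. The expected number of such links into $X_\lambda$ is at most $2\lambda\,\mathbb E|X_\lambda|/N$ per group. Together with (9), these facts give
$$\Pr(E_\lambda^c)\lesssim\lambda^{2-p/4}=\lambda^{-4\beta-3}. \tag{12}$$

Suppose that $E_{\lambda'}$ holds for all $\lambda'\ge\lambda$. We show that $|T-T'|\lesssim\lambda^{3/2}\nu$. Choose a link of the second group with length at most $\lambda w$ and anchor $i_0$. Put $z_0=\bar g(x)+v_{i_0}$. Since $\phi(d)\ge d-b(d)$, this link gives $T'\ge z_0-C\lambda^{3/2}\nu$.

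Now take any link of the first group, with anchor $i$. Let $\lambda'\ge\lambda$ be the least scale such that its length is at most $\lambda'w$. By Lemma A.3(a),
$$\hat z_i+d=\bar g(x)+v_i+\zeta\le z_0+2c_0(\lambda')^{3/2}\nu .$$
If $\lambda'\le\lambda/\kappa$, this gives $\hat z_i+\phi(d)\le z_0+C\lambda^{3/2}\nu$.

Otherwise the length exceeds $\lambda'w/2$, and (8) gives $\lambda'w/(4L^2)\le|d|\le2L^2\lambda'w$. Under the first alternative in (11), $\kappa^2b(d)\ge2c_0(\lambda')^{3/2}\nu$, so $\hat z_i+\phi(d)\le z_0$. Under the second, $x_i<x-\lambda'w/2$, and so $x_{i_0}-x_i\ge\lambda'w/4$. Lemma A.3(b) then gives
$$\hat z_i+\phi(d)\le\hat z_{i_0}-\frac{\lambda'w}{16L^6}+4\kappa L^2\lambda'w\le z_0+L^2\lambda w-\frac{\lambda'w}{32L^6}\le z_0 .$$
Thus $T-T'\lesssim\lambda^{3/2}\nu$, and the reverse bound follows by symmetry.

Summing over the least such $\lambda$ and using (12),
$$\mathbb E\big[(T-T')^2\mathbf 1_{E_{\lambda_*}}\big]\lesssim\nu^2\sum_\lambda\lambda^3\lambda^{-4\beta-3}\lesssim\nu^2 .$$
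A group has $O(1/w)$ links in expectation, and $|\phi(d)|\le|d|+w^{-1/2}|d|^{3/2}$. Bounding the maximum of fourth powers by their sum and using (10) gives $\mathbb ET^4\lesssim w^{-3}$. By Cauchy–Schwarz and (12), the event $E_{\lambda_*}^c$ contributes $O(w^{2\beta})=O(\nu^2)$. ∎

**Averaging and ranking.** We now also allow $s=1$. Condition on folds $A$ and $B$, and let $m(x)$ and $\Sigma(x)$ be the mean and variance of $T$ at quality $x$.

For fixed reviewers and noise, the set of links does not depend on $x$. Since $\phi'\ge\kappa$, the value $T$ increases in $x$ with slope at least $\kappa L^{-2}$, and so does $m$. By Lemma A.4, $\mathbb E\int_0^1\Sigma\lesssim\nu^2$ when $s\ge s_0$. By (7), $\mathbb E\int_0^1\Sigma\lesssim\sigma^2+\delta^2$ when $s=1$.

The groups of one paper are disjoint, so we must bound their covariance. Let $\psi(J)$ be the conditional mean of $T-m(x)$ given the group $J$. For independent $J,J'$ we have $\mathbb E\psi(J)\psi(J')=0$. Given either group, the two overlap with probability at most $s^2/M\le1/2$. Hence
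$$\big|\mathbb E[\psi(J)\psi(J')\mid J\cap J'=\emptyset]\big|\le2\,\mathbb E\big[|\psi(J)\psi(J')|\mathbf 1_{\text{overlap}}\big]\le\frac{2s^2}M\Sigma(x)\le\frac{\Sigma(x)}G .$$
The average $\bar T$ of the $G$ groups therefore has variance at most $2\Sigma(x)/G$.

If two papers at quality distance $t$ are compared wrongly, one of them has $|\bar T-m(x)|\gtrsim t$. The other paper's quality is independent of this error and has bounded density. So the probability of a wrong comparison is $O(\mathbb E|\bar T-m(x)|)$.

For $s\ge s_0$, this is $O(\nu/\sqrt G)=O(\delta/\sqrt{sr})=O(\Psi(\delta))$. For $s=1$, it is $O((\sigma+\delta)/\sqrt r)$. In that case $r<s_0$ or $\delta\lesssim\sigma$, so the bound is again $O(\Psi(\delta))$.

Finally we sort by wins, as in [3]. If $F$ comparisons are wrong, the vector of wins is within $2F$ in $\ell^1$ of the true rank vector. Sorting produces a rank vector nearest to the wins, so its total displacement is at most $4F$. By [4], it misorders at most $4F$ pairs. ∎

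### A.4 Proof of the Lower Bound in Theorem 3.4

Let the qualities be uniform. Put $\delta=k^{-\beta}$, $m=\lfloor\beta\rfloor$ and $\theta=(1+\beta-m)/2$, so that $\beta-m<\theta<1$.

**The prior.** Let $q(u)=\cos^2(\pi u/2)$ on $[-1,1]$. This is a probability density whose square root is Lipschitz on $\mathbb R$. Let $\chi$ be smooth, supported in $[-2,2]$, and equal to $1$ on $[-1,1]$. Independently for each reviewer, draw
$$f(t)=t+c_1\int_0^t\arctan y\,dy+\sum_\ell\sum_{z\in\ell\mathbb Z}A_{\ell,z}\,\chi\Big(\frac{t-z}\ell\Big)\sum_{n=0}^m\xi_{\ell,z,n}\Big(\frac{t-z}\ell\Big)^n,$$
$$A_{\ell,z}=\frac{c_2\,\delta\,(k\ell)^{m+\theta}}{1+z^2}.$$
Here $k\ell$ ranges over $\frac18,\frac1{16},\dots$, and the coefficients $\xi$ are independent with density $q$. We call the term indexed by $(\ell,z)$ a *block*.

Level $\ell$ has Hölder norm of order $\beta$ at most $Cc_2(k\ell)^{m+\theta-\beta}$, and these bounds are summable. So $f\in\mathcal H_\beta$ for small $c_1,c_2$. When $\beta=2$, the blocks contribute $O(c_2/(1+t^2))$ to $f''(t)$. Choosing $c_2$ much smaller than $c_1$ then makes $f$ convex.

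**Two hypotheses.** Fix papers $a,b$ with no common reviewer. Under random assignment this event has probability at least $1/2$, and we condition on $J_a,J_b$. Under a fixed assignment it holds for at least half of the pairs, since $N\ge2kr$.

Reveal the assignment, and the qualities and noise of all papers except $a$. For $j\in J_a$, also reveal $\tilde\epsilon_j=\epsilon_{aj}+\sigma U_j$, where the $U_j$ are independent with density $q$. All this information is independent of $x_a$.

We compare the hypotheses $x_a=x$ and $x_a=x+\eta$, where $0<\eta\le1/4$. Under either one, the reviewers' score vectors are conditionally independent. Let $H_j^2$ be the squared Hellinger distance between the two conditional laws of reviewer $j$'s scores. It vanishes for $j\notin J_a$. Put $\rho=\max(\sigma,\eta)$.

**Hiding the shift in the noise.** Let $B(\tilde\epsilon_j)$ be the squared Hellinger distance between the conditional law of $\epsilon_{aj}$ and its translate by $\eta$. By data processing, $H_j^2\le B(\tilde\epsilon_j)$. The mean of $B(\tilde\epsilon_j)$ equals the squared distance between the laws of $(\epsilon_{aj},\sigma U_j)$ and $(\epsilon_{aj}+\eta,\sigma U_j-\eta)$. Hence
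$$\mathbb EB(\tilde\epsilon_j)\lesssim\eta^2/\rho^2. \tag{13}$$
This also holds when $\sigma=0$.

**Hiding the shift in the scoring function.** Put $\tilde t=x+\tilde\epsilon_j$. Consider the numbers $\min\{1,k|x_i+\epsilon_{ij}-\tilde t|\}$ for the other papers $i$ of reviewer $j$. List them as $d_1\le d_2\le\cdots$, padded with ones, and set
$$\tau_j=d_1\cdots d_m\,d_{m+1}^{\theta}.$$
We claim that
$$\delta\tau_j>4\rho\quad\Longrightarrow\quad H_j^2\lesssim\frac{(1+\tilde t^2)^2\eta^2}{(\delta\tau_j)^2}. \tag{14}$$

By convexity of the squared Hellinger distance, we may also condition on $\epsilon_{aj}$. Put $t=x+\epsilon_{aj}$, so that $|t+\eta-\tilde t|\le2\rho$. Every other perceived quality is at distance at least $\tau_j/k\ge\delta\tau_j>4\rho$ from $\tilde t$. Its distance from $t+\eta$ is therefore at least half its distance from $\tilde t$.

Choose the level with $d_{m+1}/16<k\ell\le d_{m+1}/8$, and the centre $z$ nearest to $t+\eta$. Only the $m$ nearest other papers can lie in the support of this block. In the coordinate $u=(\,\cdot-z)/\ell$, let $P$ be the monic polynomial whose roots are those papers that do lie in it. Its coefficient vector $\mathbf c\in\mathbb R^{m+1}$ is bounded.

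Let $u_*$ be the coordinate of $t+\eta$, so that $\chi(u_*)=1$. Each factor of $P(u_*)$ has modulus at least $d_l/(2k\ell)$ for its index $l$. Each omitted index $l\le m$ has $d_l/(k\ell)<16$. Consequently
$$A_{\ell,z}|P(u_*)|\gtrsim A_{\ell,z}\prod_{l\le m}\frac{d_l}{k\ell}\gtrsim\frac{\delta\tau_j}{1+\tilde t^2}.$$

Condition on all other blocks. Write $f_\xi$ for the scoring function when this block has coefficient vector $\xi$, and define the affine map
$$\Phi(\xi)=\xi-\frac{f_\xi(t+\eta)-f_\xi(t)}{A_{\ell,z}P(u_*)}\,\mathbf c .$$
Then $f_{\Phi(\xi)}(t+\eta)=f_\xi(t)$, and the scores of the other papers are unchanged. By data processing, it suffices to compare the laws of $\xi$ and $\Phi(\xi)$.

Put $\gamma=\eta/(A_{\ell,z}|P(u_*)|)$. We have $|\Phi(\xi)-\xi|\lesssim\gamma$ on the cube $[-1,1]^{m+1}$, so the linear part of $\Phi$ is also within $O(\gamma)$ of the identity. Since $\sqrt q$ is Lipschitz, the change of variables formula bounds the squared Hellinger distance by $O(\gamma^2)$ when $\gamma$ is small. For other $\gamma$ this bound is trivial. This proves (14).

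**The distribution of $\tau_j$.** Condition on $\tilde\epsilon_j$. Under either kind of assignment, reviewer $j$ has at most $k^n$ ordered $n$-tuples of other papers in expectation. Their scaled distances $k|x_i+\epsilon_{ij}-\tilde t|$ are independent, with densities at most $2/k$.

For $0<y<1$, the subset of $[0,1]^n$ on which the product of the coordinates is at most $y$ has volume $O(y\log^{n-1}(e/y))$. For $n=m+1$, with the last coordinate raised to the power $\theta$, the volume is $O(y\log^{m-1}(e/y))$, because $\int_0^1v^{-\theta}dv<\infty$. A union bound over tuples of size $1\le n\le m+1$ gives
$$\Pr(\tau_j\le y\mid\tilde\epsilon_j)\lesssim y\log^{m-1}(e/y). \tag{15}$$

**Conclusion.** Use (13) when $\delta\tau_j\le4\rho$, and (14) otherwise. Since $\mathbb E(1+\tilde t^2)^2\lesssim1$, we always have $\mathbb EH_j^2\lesssim\eta^2/\rho^2$. If $\rho\le\delta$, splitting $\tau_j$ into dyadic ranges and using (15) gives
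$$\mathbb EH_j^2\lesssim\frac{\eta^2}{\rho\delta}\log^{m-1}\frac{e\delta}\rho .$$
These bounds hold for every $x\in[0,1]$ and every value of $x_b$, because no reviewer of $a$ reads $b$.

Put $\delta'=\delta/(1+\log r)^{m-1}$. For a small constant $c_3$, choose
$$\eta=\begin{cases}c_3\,\sigma/\sqrt r&\text{if }\sigma\ge\delta',\\ c_3\sqrt{\sigma\delta'/r}&\text{if }\delta'/r\le\sigma<\delta',\\ c_3\,\delta'/r&\text{if }\sigma<\delta'/r.\end{cases}$$
Then $\eta\ge c_3\Psi(\delta')/3$. The sum $\mathbb E\sum_jH_j^2$ is $O(c_3^2)$ in the first two cases, and $O(c_3\log^{m-1}(e/c_3))$ in the third.

Squared Hellinger distance is subadditive over products, and total variation distance is at most Hellinger distance. So for small $c_3$, the expected total variation distance between the two hypotheses is at most $1/2$.

Whenever $x<x_b<x+\eta$, the two hypotheses order $a$ and $b$ differently, and the two error probabilities of any algorithm sum to at least $1/2$. Integrate over $x\in(x_b-\eta,x_b)$ and $x_b\in[\eta,1-\eta]$. The pair is then misordered with probability at least $\eta/4$. Averaging over pairs gives Bayes risk at least $\eta/8\gtrsim\Psi(\delta')$, which bounds the minimax risk from below. ∎
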